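# The Sharp Cost of Label Quantization for the Finite-Input General-Output Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal denoisers for the finite-input, general-output (FIGO) channel quantize the noisy symbol, learn the law of the resulting label, and invert the induced channel matrix. We determine how much this step amplifies errors when the quantizer is chosen optimally. For $M$ input symbols and $N$ cells, with $M\le N=e^{o(M)}$, the worst-case amplification in total variation is $(1+o(1))M/\sqrt{2\pi\ln N}$. This includes the square case $N=M$, which has no spare cell, and orthogonal signalling in strong Gaussian noise is asymptotically the hardest channel. We also find the sharp worst-case size of the quantizer-dependent constant in the error bound for the Gen-CUDE denoiser.

## 1 Introduction

A standard way to learn about a hidden discrete symbol is to sort its noisy observations into a few bins, estimate the bin probabilities, and solve a linear system. The Gen-DUDE denoiser of Dembo and Weissman (2005) and the neural denoiser Gen-CUDE of Park and Moon (2020) both work this way. Gen-CUDE keeps its contexts continuous and quantizes only the training label, into as many cells as there are input symbols.

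The label quantizer is a free design choice. Park and Moon require only that the induced matrix be invertible, and they observe little effect of the choice in experiments with four symbols. Their analysis, however, multiplies the prediction error of the network by a norm of the inverse matrix. Part of this factor is unavoidable, since the channel densities may be nearly dependent. The rest is due to quantization.

In this paper, we ask how large that second part is. Namely, *if the law of the label is predicted within $\epsilon'$, how accurately does the best quantizer recover the law of the unquantized output?* We make three contributions.

- **Construction.** Every channel has a deterministic $M$-cell quantizer that amplifies errors by at most $(1+o(1))M/\sqrt{2\pi\ln M}$. With $N=e^{o(M)}$ cells, $\ln M$ becomes $\ln N$.
- **Converse.** A Gaussian channel matches these bounds, including the constant. Hence, with a linear inverse, polynomially many extra cells improve the worst case only by a constant factor.
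- **Application.** With the best quantizer, the constant in the Gen-CUDE analysis is at most $(1+o(1))M^2/\sqrt{\pi\ln M}$ times the intrinsic condition number of the channel, and this is sharp.

## 2 Notations and Problem Setting

A memoryless channel is a family $\mathcal C=\{f_a\}_{a\in\mathcal A}$ of $M\ge2$ probability densities on $\mathbb R$.

**Assumption 1.** The densities are linearly independent in $L_1$.

Vectors in $\mathbb R^M$ and $\mathbb R^N$ are rows, and $\Delta^M$ is the probability simplex. We write $f_c=\sum_ac_af_a$ and $H=\{c:\sum_ac_a=0\}$. The orthogonal projection onto a subspace $F$ is $P_F$. The *intrinsic condition numbers* of the channel are
$$\kappa_r(\mathcal C)=\sup_{0\ne c\in H}\frac{\|c\|_r}{\|f_c\|_1},\qquad r=1,2.$$

A measurable quantizer $Q:\mathbb R\to\{1,\dots,N\}$ induces the matrix $\Pi(a,z)=\int_{Q=z}f_a$. A *linear inverse* is any $N\times M$ matrix $W$ with $\Pi W=I$, and its rows are denoted by $w_z$. When $N=M$, necessarily $W=\Pi^{-1}$.

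Suppose the clean symbol has law $p$ given its noisy context. Then the noisy symbol has density $f_p$, and its label has law $p\Pi$. A prediction $\hat q$ of the label law gives the estimate $f_{\hat qW}$ of $f_p$. We define the *amplification* by
$$A(Q,W)=\sup_{q\ne q'\in\Delta^N}\frac{\|f_{qW}-f_{q'W}\|_1}{\|q-q'\|_1}=\frac12\max_{i,j}\|f_{w_i}-f_{w_j}\|_1.\tag{1}$$
The equality holds because the zero-sum part of the $\ell_1$ unit ball has extreme points $(\mathbf e_i-\mathbf e_j)/2$. Our main object is
$$A^*(M,N)=\sup_{\mathcal C}\inf_{Q,W}A(Q,W).$$
It is nonincreasing in $N$, since we may add an empty cell and repeat a row of $W$.

## 3 Related Work

### 3.1 Gen-DUDE and Gen-CUDE

**Gen-DUDE** applies $\Pi^{-1}$ to the empirical distribution of quantized windows.

**Gen-CUDE** trains a network to output $\hat q$ from the context. It then applies the Bayes response to $[\hat q\,\Pi^{-1}]\odot(f_a(y_0))_a$, in which $y_0$ is the middle noisy symbol. Assumption 2 of Park and Moon (2020) is that $\|\hat q-p\Pi\|_1\le\epsilon'$ for every context. Their Lemma 2 turns this into a posterior error of at most $\epsilon'S(Q)$, where
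$$S(Q)=\sum_a\|\pi_a^{-1}\|_2$$
and $\pi_a^{-1}$ is the $a$-th column of $\Pi^{-1}$. For $N>M$, they suggest the pseudo-inverse. They do not bound $S(Q)$ in terms of the channel.

### 3.2 Quantization in high dimension

**Convex-hull quantizers** are the closest earlier constructions. Gandikota et al. (2021) encode a unit vector in $\mathbb R^d$, without bias, as a random vertex of a polytope containing the unit ball. Through Lemma 1 below, their constructions give amplification $O(M^{3/2})$ for $N=M$ and $O(M)$ for $N=2M$. They give $O(M/\sqrt{\ln N})$ once $N$ exceeds a suitable power of $M$. This route cannot give $o(M)$ for $N=O(M)$, because such a polytope with $O(d)$ vertices has radius $\Omega(\sqrt d)$ (Carl and Pajor, 1988). We reuse their Gaussian construction for very large $N$.

**Shared randomness** permits randomly rotated codebooks, as in Isik et al. (2023). We borrow the idea of encoding by the nearby directions of a random frame. Their schemes are unbiased after averaging over the rotation, whereas we need one fixed quantizer with an exact inverse.

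**Lower bounds** of Barnes et al. (2020) show that $N$ cells retain $O(\log N)$ total Fisher information about the mean of a standard Gaussian. Our converse rests on the same phenomenon.

**Embeddings of $L_1$ subspaces** (Bourgain et al., 1989; Reis and Rothvoss, 2026) select and reweight coordinates, which a quantizer cannot do. From this literature we take the change of density of Lewis (1978).

## 4 Main Results

### 4.1 Intuition for the quantizer

Put $d=M-1$. Vectors in $\mathbb R^d$ are columns, with Euclidean norm $|\cdot|$. We use two classical facts.

- (Lewis, 1978.) Every $d$-dimensional subspace of $L_1$ has a basis $\ell=(\ell_1,\dots,\ell_d)$ with $\sqrt d\int\ell_i\ell_j/|\ell|=\delta_{ij}$.
- (Dvoretzky et al., 1951.) If $\phi_z\ge0$ and $\sum_{z\le N}\phi_z=1$, then some deterministic quantizer has $\Pi(a,z)=\int\phi_zf_a$. The set of such matrices is compact and convex.

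Apply the first fact to $\{f_c:c\in H\}$. Then $h=|\ell|/\sqrt d$ is a probability density, and $\mathbb E$ and $\mathbb P$ will refer to it. The random vector $\xi=\ell/h$ satisfies
$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^\top=I,\qquad|\xi|=\sqrt d.$$
Write $\|x\|_\xi=\mathbb E|\langle x,\xi\rangle|\le|x|$. We call a bounded measurable function $\phi$ a *cell*, and $v(\phi)=\mathbb E[\phi\xi]$ its *moment*. Cells are taken to vanish on $\{h=0\}$. Cells $\phi_z$ and vectors $\omega_z\in\mathbb R^d$ form an *admissible system* if
$$\phi_z\ge0,\qquad\sum_z\phi_z\le1,\qquad\sum_z\omega_zv(\phi_z)^\top=I.\tag{2}$$

**Lemma 1.** *Given an admissible system with $N-1$ cells, put $\omega_N=0$. There are an $N$-cell quantizer and a linear inverse, with rows summing to one, such that*
$$A(Q,W)=\tfrac12\max_{i,j\le N}\|\omega_i-\omega_j\|_\xi.$$

*Proof:* Realize the $\phi_z$, together with $1-\sum_z\phi_z$, by a deterministic $Q$. Let $\iota:\mathbb R^d\to H$ be the linear bijection with $f_{\iota x}=\langle x,\xi\rangle h$, so that $\|f_{\iota x}\|_1=\|x\|_\xi$. Fix $p_0\in\Delta^M$ and set
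$$w_z=p_0+\iota(\omega_z-\bar\omega),\qquad\bar\omega=\sum_z(p_0\Pi)_z\,\omega_z.\tag{3}$$
Then $p_0\Pi W=p_0$. For $c=\iota x$, the entries of $c\Pi$ sum to zero, and $(c\Pi)_z=\langle x,v(\phi_z)\rangle$ for $z<N$. Thus (2) gives $c\Pi W=c$. Hence $\Pi W=I$, and (1) gives the claim. ∎

Consider a spherical cap of measure about $1/d$ around a random unit vector $u$. The part of its moment that is linear in $u$ is about $\sqrt{2\ln d}\,u/d$. If this were the whole moment, a random orthonormal basis would allow $\omega_z=du_z/\sqrt{2\ln d}$, and Lemma 1 would give $d/\sqrt{2\pi\ln d}$.

The nonlinear part can dominate when $\xi$ is clustered. Our key observation is that clustering then supplies other cells with much longer moments. Once those cells are extracted, slightly wider caps behave linearly in the remaining directions.

### 4.2 Algorithm Description

The following summarizes the construction for $N=M$. Appendix A gives the parameters.

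> **Algorithm 1: Label quantizer**
>
> **Input:** the densities $\{f_a\}$. **Output:** an $M$-cell quantizer.
>
> 1. Compute $h$ and $\xi$.
> 2. Choose *heavy cells* whose moments nearly maximize volume, with a penalty for their number and overlap. Let $F$ be the orthogonal complement of their moments.
> 3. Place one *light cell*, built from a cap, around each vector of a random orthonormal basis of $F$.
> 4. Discard a vanishing fraction of the cells, so that the remaining moments have a short dual basis.
> 5. Replace the discarded cells by affine functions of $\xi$ whose moments fill the missing directions.
> 6. Trim the cells to satisfy (2), and apply Lemma 1.

### 4.3 Theoretical Analysis

**Theorem 1.** *For all $N\ge M\ge2$,*
$$A^*(M,N)\ge\frac{M-1}{\sqrt{2\pi\ln N}}.$$
*If $M\to\infty$, $N\ge M$ and $\ln N=o(M)$, then*
$$A^*(M,N)=(1+o(1))\frac{M}{\sqrt{2\pi\ln N}}.$$

**Theorem 2.** *With the infimum taken over $M$-cell quantizers with invertible $\Pi$,*
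$$\sup_{\mathcal C}\inf_Q\frac{S(Q)}{\kappa_2(\mathcal C)}=(1+o(1))\frac{M^2}{\sqrt{\pi\ln M}}.$$

*Proof:* The lower bounds are proved in Section 5, and the upper bounds in Appendices A and B. ∎

For $N=M$, Theorem 1 says that one partition into $M$ sets preserves the total variation between *all* pairs of mixtures of $M$ densities, up to the stated factor. For denoising, consider a loss $\Lambda$ with values in $[0,\Lambda_{\max}]$.

**Corollary 1.** *Every channel has an $M$-cell quantizer with the following property. For any law of the clean window and any fixed predictor with $\|\hat q-p\Pi\|_1\le\epsilon'$ at all contexts, the expected loss of the Gen-CUDE rule exceeds that of the best rule on the same window by at most*
$$(1+o(1))\,\Lambda_{\max}\,\kappa_1(\mathcal C)\frac{M}{\sqrt{2\pi\ln M}}\,\epsilon'.$$

*Proof:* Fix a context and put $\hat p=\hat qW$. For a single-symbol rule $g$, let $r_a(g)=\int\Lambda(a,g(y))f_a(y)\,dy$. The Gen-CUDE rule $\hat g$ minimizes $\sum_a\hat p_ar_a(g)$. Hence, for every $g$,
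$$\sum_ap_a\big(r_a(\hat g)-r_a(g)\big)\le\Lambda_{\max}\|p-\hat p\|_1\le\Lambda_{\max}\kappa_1A(Q,W)\epsilon'.$$
Average over contexts and apply Theorem 1. ∎

Two elementary bounds, proved in Appendix C, hold for every $M$.

**Proposition 1.** *(a) $A^*(M,M)\le M-1$.*

*(b) Every channel has a quantizer with $4M-3$ cells such that, for all $p$ and $\hat q$, any $\hat p\in\arg\min_{p'\in\Delta^M}\|p'\Pi-\hat q\|_1$ satisfies $\|f_{\hat p}-f_p\|_1\le C\sqrt M\,\|\hat q-p\Pi\|_1$. Here $C$ is an absolute constant.*

By Theorem 1, any linear inverse, including the pseudo-inverse, needs $e^{\Omega(M)}$ cells to match part (b) in the worst case.

## 5 Orthogonal Signalling with Gaussian Noise

We now prove the lower bounds. Let $\varphi$ be the standard Gaussian density on $\mathbb R^M$, and let $f_a(y)=\varphi(y-s\mathbf e_a)$. This channel is covered by our setting, because $(\mathbb R^M,\varphi\,dy)$ is isomorphic to the unit interval with Lebesgue measure. We fix $M,N$ and let $s\downarrow0$.

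Under $\varphi$, the variables $e^{sy_a-s^2/2}-1-sy_a$ are independent and centered. Their variance is $s^2\delta_s^2$, where $\delta_s^2=(e^{s^2}-1-s^2)/s^2\to0$. Therefore
$$\Big\|f_c-\Big(\sum_ac_a+s\langle c,y\rangle\Big)\varphi\Big\|_1\le s\delta_s\|c\|_2.\tag{4}$$
Shifting a centered Gaussian cannot decrease its mean absolute value, so
$$\|f_c\|_1\ge s\big(\sqrt{2/\pi}-\delta_s\big)\|c\|_2\qquad\text{for all }c\in\mathbb R^M.\tag{5}$$

**Lower bound in Theorem 1.** Given $(Q,W)$, put $D=\max_{i,j}\|w_i-w_j\|_2$ and $c_z=(w_z-w_1)P_H$. Since $\int f_{w_1P_H}=0$, (4) gives
$$M-1=\operatorname{tr}(WP_H\Pi)=\sum_z\int_{Q=z}f_{c_z}\le s\int\max_z\langle c_z,y\rangle\,\varphi(y)\,dy+Ns\delta_sD.$$
By the Sudakov–Fernique comparison with $N$ independent Gaussians of variance $D^2/2$, the last integral is at most $D\sqrt{\ln N}$. Now (1) and (5) give
$$A(Q,W)\ge\frac{(\sqrt{2/\pi}-\delta_s)(M-1)}{2(\sqrt{\ln N}+N\delta_s)}.$$
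The right side tends to $(M-1)/\sqrt{2\pi\ln N}$. ∎

**Lower bound in Theorem 2.** Let $\|\cdot\|_*$ be the nuclear norm. For an orthogonal matrix $O$ with rows $o_z$, (4) gives
$$\operatorname{tr}(OP_H\Pi)=\sum_z\int_{Q=z}f_{o_zP_H}\le s\big(\sqrt{2\ln M}+M\delta_s\big).$$
Thus the right side bounds $\|P_H\Pi\|_*$. Apply Horn's product inequality to the $M-1$ largest singular values in $P_H=(P_H\Pi)W$, and then the AM–GM inequality. This yields $(M-1)^2\le\|P_H\Pi\|_*\|W\|_*$.

We have $\|W\|_*\le S(Q)$, and $1/\kappa_2\ge s(\sqrt{2/\pi}-\delta_s)$ by (5). The resulting lower bound on $S(Q)/\kappa_2$ tends to $(M-1)^2/\sqrt{\pi\ln M}$. ∎

## 6 Conclusion

We determined the worst-case cost of label quantization for FIGO channels, with its leading constant, from the square case to every subexponential number of cells. The sharp bounds are asymptotic, so they do not conflict with the insensitivity seen for four symbols. The lower bounds concern $A$ and $S$, and we do not claim that Corollary 1 is tight for the Hamming loss. Step 2 of Algorithm 1 is an existence argument, and an efficient implementation is left open.

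---

# Supplementary Material

## Appendix A. Proof of Theorem 1

Fix $\gamma\in(0,1/2)$ and let $d\to\infty$. All asymptotic estimates are uniform in the channel and may depend on $\gamma$. Put
$$L=e^{\sqrt{\ln d}},\qquad\zeta=L^{1/8}/d.$$
Thus $L=d^{o(1)}$, while $L$ eventually exceeds every power of $\ln d$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$. The symbols $\Pr$ and $\mathbb E_g$ refer to auxiliary randomness.

Every cell satisfies $|v(\phi)|\le\sup|\phi|$ and $|v(\phi)|\le\sqrt d\,\mathbb E|\phi|$. If $g$ is standard Gaussian in an $n$-dimensional subspace $F$, then $\mathbb E_g\|g\|_\xi=\sqrt{2/\pi}\,\mathbb E|P_F\xi|\le\sqrt{2n/\pi}$. Gaussian concentration gives
$$\Pr\big(\|g\|_\xi>\sqrt{2n/\pi}+t\big)\le e^{-t^2/2}.\tag{6}$$

We say that a family of cells has *load* $t$ if there is a set $\mathcal E$ with $\mathbb E[1_{\mathcal E}\sum_z|\phi_z|]\le d^{-2}$, outside which the cells are nonnegative and sum to at most $t$.

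**Lemma 2 (trimming).** *Suppose $\sum_z\omega_zv(\phi_z)^\top=I$ and $|\omega_z|\le d$. Suppose also that the cells form three families whose loads sum to at most $1+o(1)$. Then there is an admissible system with $0\le\phi'_z\le|\phi_z|$ and $|\omega_z'-\omega_z|\le o(1)|\omega_z|$.*

*Proof:* Let $t$ be the larger of $1$ and the total load. Obtain $\phi'_z$ by setting each family to zero on its exceptional set and dividing by $t$. The matrix $G=\sum_z\omega_zv(\phi_z')^\top$ satisfies $\|tG-I\|\le3d\cdot\sqrt d\cdot d^{-2}=o(1)$. Take $\omega_z'=G^{-1}\omega_z$. ∎

The next lemma is a penalized version of Auerbach's maximal-volume argument.

**Lemma 3 (heavy cells).** *There are a subspace $F$ of some dimension $n$, a set $\Omega$ with $\mathbb P(\Omega^c)\le1/L$, and $d-n$ cells with the following properties.*

*(a) The cells have load $o(1)$. Their moments form a basis of $F^\perp$ whose dual vectors have length at most $edL^{-3/4}$.*

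*(b) Every $[0,1]$-valued cell $\chi$ that vanishes outside $\Omega$ satisfies*
$$|P_Fv(\chi)|\le e^3L^2\big(1/d+\mathbb E\chi\big).\tag{7}$$

*Proof:* Put $\theta=L/d$. For $[0,1]$-valued cells $\phi_1,\dots,\phi_r$ with linearly independent moments, define
$$\Psi=\ln\operatorname{vol}_r\big(v(\phi_1),\dots,v(\phi_r)\big)-r\ln\theta-d\ln\mathbb Ee^{\sum_j\phi_j},$$
in which $\operatorname{vol}_r$ is the volume of the spanned parallelepiped. The empty family has $\Psi=0$. Since the volume is at most one, $\Psi\le d\ln d$.

Choose a family, of any size, with $\Psi\ge\max(0,\sup\Psi-1)$. Let $F$ be the orthogonal complement of its moments.

From $\Psi\ge0$ we get $\mathbb Ee^{\sum_j\phi_j}\le d$, so $\mathbb P(\sum_j\phi_j>5\ln d)\le d^{-4}$. As $\sum_j\phi_j\le d$, the family has load $5\ln d$. Deleting a cell raises $\Psi$ by at most one and does not increase $\mathbb Ee^{\sum_j\phi_j}$. Hence each moment is at distance at least $\theta/e$ from the span of the others, and each dual vector has length at most $e/\theta$. The cells $L^{-1/4}\phi_j$ therefore satisfy (a).

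For (b), put $\nu=e^{\sum_j\phi_j}/\mathbb Ee^{\sum_j\phi_j}$ and $\Omega=\{\nu\le L\}$. Markov's inequality gives $\mathbb P(\Omega^c)\le1/L$. If $P_Fv(\chi)\ne0$, append the cell $\chi'=\chi/(1+dL\,\mathbb E\chi)$ to the unscaled family. The last term of $\Psi$ decreases by
$$d\ln\mathbb E[\nu e^{\chi'}]\le2dL\,\mathbb E\chi'\le2.$$
Near-maximality gives $|P_Fv(\chi')|\le e^3\theta$, which implies (7). ∎

Fix $F$ and $\Omega$ as in Lemma 3. For a parameter $N_0\in[d,d^{2/\gamma}]$ and a standard normal $G$, define $\alpha,\tau,\beta$ by
$$\alpha=d^\gamma/N_0=\Pr(G\ge\tau),\qquad\beta=\mathbb E_g[G\mid G\ge\tau].$$
Then $\beta\sim\tau\sim\sqrt{2\ln(1/\alpha)}$, and $\beta=\Theta(\sqrt{\ln d})$. Put
$$R=|P_F\xi|,\qquad\Omega_0=\Omega\cap\{R^2\ge d/L\},\qquad\eta=1_{\Omega_0}R/\sqrt d\in[0,1],$$
and let $\hat\xi=P_F\xi/R$ on $\Omega_0$. For $g\in F$, define
$$\psi_g=1-\eta+\frac\eta\alpha\,1\{\langle g,\hat\xi\rangle\ge\tau\}\in[0,1/\alpha].$$

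**Lemma 4 (light cells are nearly linear).** *We have*
$$v(\psi_g)=\frac\beta{\sqrt d}(I-\Sigma)g+j(g),$$
*where $0\preceq\Sigma\preceq I$, $\|\Sigma P_F\|_{\rm HS}^2\le2d/L$ and $|j(g)|\le1/\alpha+\beta|g|$. For $g$ standard Gaussian in $F$,*
$$\mathbb E_g[j(g)g^\top]=0,\qquad\mathbb E_g|j(g)|^2\le d^{-\gamma/6}\,\frac{N_0}d.$$

*Proof:* Let $J(x)=\alpha^{-1}1\{x\ge\tau\}-1-\beta x$, which is orthogonal to $1$ and $x$ in Gaussian space. Then
$$\psi_g=1+\frac\beta{\sqrt d}1_{\Omega_0}\langle g,\xi\rangle+\eta J(\langle g,\hat\xi\rangle).$$
This gives the decomposition with $\Sigma=\mathbb E[1_{\Omega_0^c}\xi\xi^\top]$ and $j(g)=\mathbb E[\eta J(\langle g,\hat\xi\rangle)\xi]$. Moreover,
$$\|\Sigma P_F\|_{\rm HS}^2\le\operatorname{tr}(P_F\Sigma)=\mathbb E[1_{\Omega_0^c}R^2]\le2d/L.$$
The pointwise bound on $j$ and its orthogonality to $g$ follow from the form of $J$. It remains to bound $\mathbb E_g|j|^2$.

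For standard normals $G,G'$ of correlation $\rho$, put $K_\alpha(\rho)=\alpha^{-2}\Pr(G\ge\tau,G'\ge\tau)$. This function is nondecreasing by Slepian's inequality. Its Hermite expansion is $1+\beta^2\rho+\tilde K(\rho)$, where $\tilde K(\rho)=\mathbb E_g[J(G)J(G')]$ is a power series with nonnegative coefficients starting at degree two.

For $\rho\ge0$, the event $\{G,G'\ge\tau\}$ is contained in $\{G+G'\ge2\tau\}$ and contains $\{G+G'\ge2\tau+2,\ |G-G'|\le2\}$. The sum and difference are independent. Gaussian tail estimates therefore give, uniformly for $\rho\in[0,1]$,
$$K_\alpha(\rho)=\alpha^{-2\rho/(1+\rho)}e^{O(\tau)}=\alpha^{-2\rho/(1+\rho)}d^{o(1)}.\tag{8}$$
The same facts hold for $K_{1/d}$, defined with the threshold $\tau_0$ of tail probability $1/d$.

Let primes denote an independent copy of the variables under $h$, and set $\rho=\langle\hat\xi,\hat\xi'\rangle$. Write $\mathbb E_0$ for the integral over $\Omega_0\times\Omega_0$. Then
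$$\mathbb E_g|j(g)|^2=\mathbb E_0\big[\eta\eta'\langle\xi,\xi'\rangle\tilde K(\rho)\big].\tag{9}$$
We bound this with two applications of (7).

*Moderate correlations.* Put $\rho_0=L^3/\sqrt d$. For a unit vector $u\in F$, take $\chi=1_{\Omega_0}1\{\langle u,\hat\xi\rangle>\rho_0\}$ and $x=\langle u,v(\chi)\rangle$. On the support of $\chi$ we have $\langle u,\xi\rangle\ge L^{5/2}$, so $\mathbb E\chi\le L^{-5/2}x$. Then (7) gives $x\le2e^3L^2/d$ for large $d$. Taking $u=\pm\hat\xi'$ and using $R'\le\sqrt d$, we get
$$\mathbb E_0\big[RR'|\rho|\,1\{|\rho|>\rho_0\}\big]\le d^{-1/2+o(1)}.\tag{10}$$

*Large correlations.* Apply (7) to $\chi=1_{\Omega_0}1\{\langle g,\hat\xi\rangle\ge\tau_0\}$. Squaring, averaging over $g$ and multiplying by $d^2$ gives
$$\mathbb E_0[RR'\rho K_{1/d}(\rho)]\le2e^6L^4\big(1+\mathbb E_0K_{1/d}(\rho)\big).$$
The coefficients of $K_{1/d}$ sum to $d$, so
$$K_{1/d}(\rho)\le K_{1/d}(\rho)+K_{1/d}(-\rho)\le2+2d\rho^2.$$
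Also, $\mathbb E_0\rho^2\le(L/d)^2\,\mathbb E\langle P_F\xi,P_F\xi'\rangle^2\le L^2/d$. Hence $\mathbb E_0[RR'\rho K_{1/d}(\rho)]=O(L^6)$.

Subtract $\mathbb E_0[RR'\rho]=|\mathbb E[1_{\Omega_0}P_F\xi]|^2\ge0$. The remaining integrand $RR'\rho(K_{1/d}(\rho)-1)$ is nonnegative by monotonicity. By (8), it is at least $RR'K_{1/d}(\rho)/20$ when $\rho>1/10$. Thus
$$\mathbb E_0\big[RR'K_{1/d}(\rho)\,1\{\rho>1/10\}\big]\le d^{o(1)}.\tag{11}$$

*Combining the bounds.* For $|\rho|\le1/10$, we have $|\tilde K(\rho)|\le100\rho^2K_\alpha(1/10)$. For $\rho<-1/10$, we have $|\tilde K(\rho)|\le1+\beta^2$. By (8), it follows that $|\tilde K(\rho)|\le\rho^2N_0^{1/5}$ on $[-1,1/10]$ for large $d$. We split (9) into three ranges.

- The range $|\rho|\le\rho_0$ contributes at most $N_0^{1/5}d^{-1/2+o(1)}$, because $\mathbb E|\langle\xi,\xi'\rangle|\le\sqrt d$.
- The range $|\rho|>\rho_0$, $\rho\le1/10$ obeys the same bound, by (10) and $|\eta\eta'\langle\xi,\xi'\rangle|\le RR'$.
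- For $\rho>1/10$, the exponent $2\rho/(1+\rho)$ lies in $[2/11,1]$. Since $1/(\alpha d)=(N_0/d)d^{-\gamma}$, (8) gives
$$0\le\tilde K(\rho)\le K_\alpha(\rho)\le(N_0/d)\,d^{-2\gamma/11+o(1)}K_{1/d}(\rho).$$
By (11), this range contributes at most $(N_0/d)d^{-2\gamma/11+o(1)}$.

Since $N_0^{1/5}d^{-1/2}\le(N_0/d)d^{-3/10}$ and $2/11>1/6$, the lemma follows. ∎

We also need a known subset-selection fact (de Hoog and Mattheij, 2007; Avron and Boutsidis, 2013), whose short proof we include.

**Lemma 5.** *Let $x_1,\dots,x_d$ span a space of dimension $t'\le t<d$. There is a set $T$ of $t$ indices such that each $x_z$ with $z\notin T$ equals $\sum_{i\in T}a_ix_i$ for some $a$ with $|a|^2\le t'/(t+1-t')$.*

*Proof:* Work in the span, and choose $T$ to maximize $\det G_T$, where $G_T=\sum_{i\in T}x_ix_i^\top$. Let $T'=T\cup\{z\}$. The Cauchy–Binet formula gives
$$(t+1-t')\det G_{T'}=\sum_{i\in T'}\det G_{T'\setminus\{i\}}\le(t+1)\det G_T.$$
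Take $a_i=x_i^\top G_T^{-1}x_z$. Then $|a|^2=x_z^\top G_T^{-1}x_z$ and $\det G_{T'}=(1+|a|^2)\det G_T$. ∎

**Lemma 6 (square case).** *Take $N_0=d$ and $\lambda=\beta/d$. There are an admissible system with $d$ cells and mutually orthogonal vectors $u_1,\dots,u_d$, each of length $0$ or $1$, such that, uniformly in the indices,*
$$|\lambda\omega_z-u_z|=o(1),\qquad\|u_z\|_\xi\le\sqrt{2/\pi}+o(1),\qquad\|u_i-u_j\|_\xi\le2/\sqrt\pi+o(1).$$
*Moreover, $\sup\phi_z=o(1)$ whenever $u_z\ne0$.*

*Proof:* **Light cells.** Start with the $d-n$ heavy cells, and give them $u_z=0$. We add $n$ light cells of load $1+o(1)$, attached to an orthonormal basis $(u_z)$ of $F$, such that the errors $b_z=v(\phi_z)/\lambda-u_z$ satisfy
$$\sum_{z\text{ light}}|b_z|^2\le14d/L.\tag{12}$$
If $n<d/L$, take any basis and $\phi_z=0$. All these cells will be discarded below.

Otherwise, take a uniformly random orthonormal basis. Let $g_z=r_zu_z$, with independent $\chi_n$-distributed radii that are independent of the basis, and put $\phi_z=\psi_{g_z}/\sqrt{nd}$. Each $g_z$ is standard Gaussian in $F$, and $\sup\phi_z\le\sqrt L\,d^{-\gamma}=o(1)$. By Lemma 4,
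$$b_z=\Big(\frac{r_z}{\sqrt n}-1\Big)u_z-\frac{\Sigma g_z}{\sqrt n}+\frac{\sqrt d}{\beta\sqrt n}\,j(g_z).$$
The left side of (12) thus has mean at most $3(2+2d/L+d^{1-\gamma/6})\le7d/L$. So (12) holds with probability at least $1/2$.

The vectors $u_z$ and $(u_i-u_j)/\sqrt2$, for distinct light $i,j$, are uniform on the sphere of $F$. Apply (6) with $t=n^{1/4}$, the concentration of a Gaussian vector's length, and a union bound. With probability $1-o(1)$, all these vectors have $\xi$-norm at most $\sqrt{2/\pi}+o(1)$.

To bound the load, fix a point of $\Omega_0$. The vector $(\langle u_z,\hat\xi\rangle)_z$ is distributed as $x/|x|$, with $x$ standard Gaussian in $\mathbb R^n$. Except with probability $e^{-\Omega(\sqrt n)}$, every $r_z/|x|$ is at most $1+3n^{-1/4}$. In that case, the number of $z$ with $\langle g_z,\hat\xi\rangle\ge\tau$ is at most
$$\#\{z:x_z\ge\tau/(1+3n^{-1/4})\}.$$
This is binomial with mean $(1+o(1))n\alpha$, and $n\alpha\ge d^\gamma/L$. Chernoff's bound with relative deviation $1/L$ shows that $\sum_z\phi_z\le1+o(1)$ at this point, except with probability $\exp(-d^{\gamma/2})$.

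The sum is at most $1$ outside $\Omega_0$ and at most $1/\alpha$ everywhere. By Fubini's theorem and Markov's inequality, the light cells have load $1+o(1)$ with probability $1-o(1)$. Fix a realization with all the above properties.

**Discarding.** Define four $d\times d$ matrices by their columns:

- $V$ has columns $v(\phi_z)/\lambda$, and $U$ has columns $u_z$.
- $B$ has columns $b_z$ for light $z$, and zero for heavy $z$.
- $\Theta$ has columns $\lambda$ times the dual vectors of Lemma 3 for heavy $z$, and zero for light $z$.

Then
$$(V-B)^\top(U+\Theta)=I,\qquad\|B\|_{\rm HS}^2\le14d/L,\qquad\|\Theta\|_{\rm HS}^2\le de^2\beta^2L^{-3/2}\le d/L.$$
Split the singular values at $\delta=L^{-1/8}$. This gives $B=B_0+B_1$ and $\Theta=\Theta_0+\Theta_1$, where $\|B_0\|,\|\Theta_0\|\le\delta$ and $\operatorname{rank}B_1+\operatorname{rank}\Theta_1\le15dL^{-3/4}$. With $\Xi_0=U+\Theta_0$,
$$V^\top\Xi_0=I+B_0^\top\Xi_0+\big[B_1^\top\Xi_0-(V-B)^\top\Theta_1\big].$$
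Hence $\Xi=\Xi_0(I+B_0^\top\Xi_0)^{-1}$ satisfies
$$\|\Xi-U\|=O(\delta),\qquad V^\top\Xi=I+E,\qquad\operatorname{rank}E\le15dL^{-3/4}.$$

Apply Lemma 5 to the columns of $E$, with $t=\lceil dL^{-1/2}\rceil$. For each $z\notin T$, we obtain $a_z$ supported on $T$ with $E(\mathbf e_z-a_z)=0$ and $|a_z|=o(1)$. The vector $y_z=\Xi(\mathbf e_z-a_z)$ then satisfies
$$V^\top y_z=\mathbf e_z-a_z,\qquad|y_z|\le|u_z|+o(1).\tag{13}$$

Discard the cells in $T$ and the light cells with $|b_z|>\delta$. By (12), the number $k$ of discarded cells satisfies $1\le k\le2dL^{-1/2}$.

Let $F_1$ be the span of the retained moments. By (13), these moments are linearly independent, with dual basis $\omega_z=P_{F_1}y_z/\lambda$. Thus $\sum_{\text{retained}}\omega_zv(\phi_z)^\top=P_{F_1}$.

For a retained heavy cell, $|\lambda\omega_z|=o(1)$. For a retained light cell, $|\lambda\omega_z|\le1+o(1)$ and $\langle\lambda\omega_z,u_z+b_z\rangle=1$. As $|b_z|\le\delta$, expanding the square gives $|\lambda\omega_z-u_z|=o(1)$.

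**Filling.** The space $F_1^\perp$ has dimension $k$. Put $\Gamma=\sqrt{14d\ln d/k}$. For a uniform unit vector $o\in F_1^\perp$ and a fixed $x$ with $|x|=\sqrt d$,
$$\Pr(|\langle o,x\rangle|>\Gamma)\le2e^{-k\Gamma^2/(2d)}=2d^{-7}.$$
Hence some orthonormal basis $o_1,\dots,o_k$ of $F_1^\perp$ has $\mathbb P(\max_i|\langle o_i,\xi\rangle|>\Gamma)\le2d^{-6}$. Replace the discarded cells by
$$\phi_i=\zeta(\Gamma+\langle o_i,\xi\rangle),\qquad\omega_i=o_i/\zeta,\qquad u_i=0.$$
Their moments are $\zeta o_i$, so they contribute exactly $I-P_{F_1}$ to the sum in (2). Also, $|\lambda\omega_i|=\beta L^{-1/8}=o(1)$. Since $\sum_i|\phi_i|\le d$ everywhere, they have load
$$2k\zeta\Gamma=O\big(L^{-1/8}\sqrt{\ln d}\big)=o(1).$$
Applying Lemma 2 to the three families completes the proof. ∎

We can now prove the main theorem.

**Proof of Theorem 1:** Section 5 gives the lower bound. For the upper bound, we consider three ranges of $N$.

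*Case 1: $M\le N\le d^{1+\gamma}$.* Lemmas 1 and 6 give
$$A^*(M,N)\le A^*(M,M)\le(1+o(1))\frac d{\sqrt\pi\,\beta}.$$
Here $\beta^2\sim2(1-\gamma)\ln d\ge2\frac{1-\gamma}{1+\gamma}\ln N$.

The other two cases use at most $N$ independent standard Gaussians $g_z$ in a subspace of $\mathbb R^d$. Apply (6) with $t=3\sqrt{\ln N}=o(\sqrt d)$, and use $\Pr(|g_z|>2\sqrt d)\le e^{-d/2}$. With probability $1-o(1)$, for all indices,
$$|g_z|\le2\sqrt d,\qquad\max\{\|g_z\|_\xi,\|g_i-g_j\|_\xi\}\le(2+o(1))\sqrt{d/\pi}.\tag{14}$$

*Case 2: $d^{1+\gamma}<N\le d^{2/\gamma}$.* Take $N_0=N$. The heavy cells with their dual vectors contribute $I-P_F$ to the sum in (2). Draw $m=N-3d-1\ge N/2$ independent standard Gaussians in $F$, and put
$$\phi_z=\psi_{g_z}/m,\qquad\omega_z=\sqrt d\,g_z/\beta.$$
At each point of $\Omega_0$, the number of active caps is binomial with mean $m\alpha\ge d^\gamma/2$. As in Lemma 6, these cells have load $1+o(1)$ with probability $1-o(1)$.

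By Lemma 4, their contribution is
$$\frac1m\sum_zg_z\Big((I-\Sigma)g_z+\frac{\sqrt d}\beta j(g_z)\Big)^\top,$$
whose mean is $P_F-P_F\Sigma$. Its expected squared Hilbert–Schmidt deviation from the mean is at most
$$\frac2m\Big(\mathbb E_g|g|^4+d\,\mathbb E_g\big[|g|^2|j(g)|^2\big]\Big)=O\big(d^2/N+d^{1-\gamma/6}\big)=o(d/L).$$
Here we used $\mathbb E_g[|g|^2|j|^2]\le4d\,\mathbb E_g|j|^2+o(1)$, which follows from the pointwise bound on $j$ and the Gaussian tail of $|g|$.

Let $D$ be the identity minus the heavy and light contributions. Then $\mathbb E_g\|D\|_{\rm HS}^2\le3d/L$. Fix a realization that satisfies (14), the load bound, and $\|D\|_{\rm HS}^2\le6d/L$.

Take a singular value decomposition $D=\sum_i\sigma_ix_iy_i^\top$, and add the $2d$ cells
$$\phi_{i,\pm}=\zeta\sigma_i\max\{\pm\langle y_i,\xi\rangle,0\},\qquad\omega_{i,\pm}=\pm x_i/\zeta.$$
They contribute exactly $D$, and their sum is at most $\zeta\sqrt d\,\|D\|_{\rm HS}=o(1)$.

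We have used at most $N-1$ cells. Every $\omega$ outside the light family has length $o(d/\beta)$. Lemmas 2 and 1, with (14), give $A\le(1+o(1))d/(\sqrt\pi\,\beta)$, where $\beta^2\ge(2-o(1))(1-\gamma)\ln N$.

*Case 3: $N>d^{2/\gamma}$.* We use the convex-hull construction. Draw $N-1$ independent standard Gaussians in $\mathbb R^d$, and now define $\tau$ by $\Pr(G\ge\tau)=d^2/N$.

Take a $1/d$-net of the unit sphere with at most $(3d)^d$ points. Each net point $u$ has $\max_z\langle g_z,u\rangle\ge\tau$, except with probability $e^{-d^2/2}$. Fix a realization for which this holds on the whole net and (14) holds. Then the convex hull of the $g_z$ contains the ball of radius $\tau-1$.

Put $\omega_z=\sqrt d\,g_z/(\tau-1)$. Write $\xi=\sum_z\phi_z\omega_z$ as a convex combination, using the weights of least Euclidean norm to ensure measurability. Then $\sum_z\omega_zv(\phi_z)^\top=\mathbb E\xi\xi^\top=I$. Lemma 1 and (14) give $A\le(1+o(1))d/(\sqrt\pi\,\tau)$, where $\tau^2\ge(2-o(1))(1-\gamma)\ln N$.

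In all three cases,
$$A^*(M,N)\le(1+o(1))\sqrt{\frac{1+\gamma}{1-\gamma}}\;\frac M{\sqrt{2\pi\ln N}}.$$
Letting $\gamma\downarrow0$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

Section 5 gives the lower bound. For the upper bound, use the system of Lemma 6 and the inverse (3). Put $q=p_0\Pi$. Whenever $u_z\ne0$, we have $q_z\le\sup\phi_z=o(1)$. By orthogonality of the $u_z$,
$$|\lambda\bar\omega|\le\Big(\sum_{z:u_z\ne0}q_z^2\Big)^{1/2}+o(1)=o(1).$$
Therefore every row of $W$ satisfies
$$\|w_z\|_2\le1+\kappa_2\|\omega_z-\bar\omega\|_\xi\le\big(\sqrt{2/\pi}+o(1)\big)\kappa_2\,\frac d\beta.$$
The additive $1$ is absorbed because $\kappa_2\ge1/\sqrt2$, as seen from $c=\mathbf e_1-\mathbf e_2$. Finally,
$$S(Q)\le\sqrt M\,\|W\|_{\rm HS}\le M\max_z\|w_z\|_2.$$
Substitute $\beta^2\sim2(1-\gamma)\ln M$ and let $\gamma\downarrow0$. ∎

## Appendix C. Proof of Proposition 1

(a) The cells $\phi_z=(1+\xi_z/\sqrt d)/(2d)$, $z\le d$, are admissible with $\omega_z=2d^{3/2}\mathbf e_z$. So some $M$-cell quantizer has an invertible matrix.

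By compactness, choose $\Pi$ maximizing $|\det\Pi|$, and let $W=\Pi^{-1}$. For any other induced matrix $\Pi'$, differentiating the determinant along the segment from $\Pi$ to $\Pi'$ gives $\operatorname{tr}(W\Pi')\le M$. The choice $Q'=\arg\max_zf_{w_z}$ yields $\int\max_zf_{w_z}\le M$. Each $f_{w_z}$ has integral one, so
$$\tfrac12\|f_{w_i}-f_{w_j}\|_1=\int(f_{w_j}-f_{w_i})_+\le\int\Big(\max_zf_{w_z}-f_{w_i}\Big)\le M-1.$$

(b) By Kashin (1977), there are an absolute constant $c_0>0$ and a $2d\times d$ matrix $O$ with $O^\top O=I$ and $\|Ox\|_1\ge c_0\sqrt d\,|x|$ for all $x$. Take the $4d$ cells
$$\phi_{i,\pm}=\frac{\max\{\pm(O\xi)_i,0\}}{\sqrt2\,d}.$$
They sum to at most one by the Cauchy–Schwarz inequality. Add one cell for the remainder, and realize all $4M-3$ cells by a deterministic quantizer.

For $c=\iota x$, subtracting the paired entries of $c\Pi$ gives
$$\|c\Pi\|_1\ge\frac{\|Ox\|_1}{\sqrt2\,d}\ge\frac{c_0}{\sqrt{2d}}\|f_c\|_1.$$
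Apply this to $c=\hat p-p$. The definition of $\hat p$ gives $\|c\Pi\|_1\le2\|\hat q-p\Pi\|_1$, which proves the claim. ∎
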